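\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\proj}[1]{| #1 \rangle\!\langle #1 |}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Fully Quantum Source Compression with Independent Helpers: The Rate Region and an Approximate Dimension Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hsieh and Watanabe expressed the rate region of fully quantum source compression with one entanglement-assisted helper as an optimisation over an auxiliary system of unbounded dimension. We extend their single-letter formula to any number $k$ of helpers whose systems are in a product state, and then remove the unbounded system at the price of an additive gap. For every such source, and hence for every source with one helper, the optimal entanglement cost is attained to within $\log\kappa+5k+5$ ebits by helpers who only filter, forward or erase their systems and who use no entanglement. The number $\kappa$ is computed from singular values of the source. To the same accuracy, the cost is given by a classical formula in the spectra of the helpers. The gap can be large for structured sources. For all but an exponentially small fraction of Haar-random sources with independent helpers it is at most $5k+22$, provided that the joint dimension of the helpers does not exceed the larger of the source and reference dimensions.
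\end{abstract}

\section{Introduction}

A single-letter formula is most useful when it can be evaluated. For classical source coding with a helper \cite{Wyner75,AK75}, this is guaranteed by a bound on the alphabet of the auxiliary variable. The convexity arguments behind such bounds do not carry over to auxiliary quantum systems \cite{BG14}.

The fully quantum helper problem shows the difficulty clearly. Alice and a helper hold the systems $A$ and $B$ of a pure state $\psi_{ABR}$, and Alice has to transfer $A$ to a decoder. Hsieh and Watanabe \cite{HW15,HW16} proved that her ebit rate $R_0$ and the qubit rate $Q$ of an entanglement-assisted helper are characterised by
\begin{equation}\label{eq:HW}
R_0\ge H(A|C),\qquad Q\ge \tfrac12 I(AR;C),
\end{equation}
where $C$ is the output of an arbitrary channel on $B$. They left open whether the dimension of $C$ can be bounded, and what the helper can achieve with limited or no entanglement.

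Datta, Hirche and Winter \cite{DHW19} identified the boundary of (\ref{eq:HW}) with the quantum information bottleneck function and raised both questions again. Hirche and Winter \cite{HiW20} obtained approximate alphabet bounds for the classical bottleneck and some partly quantum variants, leaving the fully quantum case open. An exact bound valid for all sources is now known to be impossible. Ahmed and Smith \cite{AS26} showed this for squashed entanglement, and Wolff \emph{et al.} \cite[Appendix G]{WCDHW26} gave a source for which no finite-dimensional $C$ attains the bottleneck function. It is therefore natural to look for an approximate bound with an explicit error. Complete strong data processing inequalities \cite{GR22} control $I(A;C)$ uniformly in the dimension of $C$, but do not come with a matching code.

In this paper, we strengthen the theorem of \cite{HW15} in two ways. First, we determine the exact region for $k$ helpers whose joint marginal is a product state (Theorem~\ref{thm:region}). For $k=1$ this condition is empty and we recover (\ref{eq:HW}). Second, we evaluate this region up to an additive gap, using auxiliary systems of dimension $|B_j|+1$, time sharing, and no entanglement on the helpers' links (Theorem~\ref{thm:explicit}). The gap depends only on $k$ and on a spectral parameter $\kappa$ of the source. For random sources in which the helpers together are not the largest party, $\kappa$ is bounded by a universal constant with overwhelming probability (Theorem~\ref{thm:random}). For these sources, both questions above are answered up to a number of ebits that does not grow with the dimensions. We do not obtain an arbitrarily small error, and for sources with large $\kappa$ the estimate may be uninformative.

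The protocol and the single-letterisation in Theorem~\ref{thm:region} adapt those of \cite{HW15}. The main new ingredient is Lemma~\ref{lem:page}, which bounds $H(A|C)$ from below, for $C$ of any dimension, by the expectation of a function of one real random variable. Its first step is a second-moment estimate of the kind used for decoupling \cite{ADHW09} and for quantum expanders \cite{Hastings07}. The moment method used for random sources is Pisier's \cite{Pisier14}.

\textit{Notations.} All systems are finite-dimensional, $\log$ is binary, and $t_+=\max\{t,0\}$. We write $H$, $I$ and $D$ for the von Neumann entropy, mutual information and relative entropy, $\pi_A$ for the maximally mixed state, and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. Subscripts on a state denote its marginals, and inverses are taken on supports.

Let $\alpha=\sum_i\alpha_i\proj{u_i}$ be a state and $\beta=\sum_l\beta_l\proj{v_l}$ a positive semidefinite operator, both in spectral form. Their \emph{Nussbaum--Szko\l a variable} \cite{NS09} takes the value $W=\beta_l/\alpha_i$ with probability $\alpha_i|\langle u_i|v_l\rangle|^2$. It satisfies $\bE\log W=-D(\alpha\|\beta)$.

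We use resource inequalities \cite{DHW08}, in which $[qq]$, $[q\to q]$ and $[c\to c]$ stand for an ebit, a noiseless qubit and a noiseless classical bit.

\section{Relevant quantum protocols}

Our codes are assembled from three known protocols. Each acts on $n$ copies of a pure state and has vanishing error in trace distance, reference included, as $n\to\infty$.

\begin{theorem}[Merging, splitting and compression]\label{thm:known}
\begin{enumerate}
\item State merging \cite{HOW07}: if Alice holds $A$ and Charlie holds $C$ of a pure state $\phi_{ACF}$, then
\[
\langle\phi_{A|C|F}\rangle+I(A;F)_\phi[c\to c]+H(A|C)_\phi[qq]\ge\langle\phi_{|AC|F}\rangle .
\]
The classical communication goes from Alice to Charlie, and a negative ebit rate means that ebits are produced.
\item State splitting, the form of the quantum reverse Shannon theorem in which the sender keeps the environment \cite{ADHW09,BDHSW14}: if the sender holds $CE$ of a pure state $\phi_{CEX}$, then
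\[
\langle\phi_{CE||X}\rangle+\tfrac12I(X;C)_\phi[q\to q]+\tfrac12I(E;C)_\phi[qq]\ge\langle\phi_{E|C|X}\rangle .
\]
\item Schumacher compression \cite{Schumacher95} performs the same transfer with $H(C)_\phi[q\to q]$ and no entanglement.
\end{enumerate}
\end{theorem}

\section{Main Result}

The source is a pure state $\psi_{ABR}$ with $B=B_1\cdots B_k$. Alice holds $A$, helper $j$ holds $B_j$, and the decoder is Charlie. Throughout, the helpers are \emph{independent}:
\[
\psi_B=\psi_{B_1}\otimes\cdots\otimes\psi_{B_k}.
\]
No assumption is made on their correlations with $A$. We restrict $B_j$ to the support of $\psi_{B_j}=\sum_xp_j(x)\proj{x}$. Introducing a copy $X_j$ of $B_j$, we can then write
\begin{equation}\label{eq:source}
\ket{\psi}=(V\otimes 1_B)\bigotimes_{j=1}^k\sum_x\sqrt{p_j(x)}\,\ket{x}_{X_j}\ket{x}_{B_j}
\end{equation}
for an isometry $V$ from $X=X_1\cdots X_k$ to $AR$.

An $(n,\epsilon)$ code uses maximally entangled states on $T_AT_A'$ and on each $T_jT_j'$, with Charlie holding the primed systems. It has three components.
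\begin{itemize}
\item Helper $j$ applies an isometry $B_j^nT_j\to L_jG_j$, sends $L_j$ to Charlie and keeps $G_j$. We put $\bar L_j=L_jT_j'$, $\bar L=\bar L_1\cdots\bar L_k$ and $G=G_1\cdots G_k$. The resulting pure state of $A^n\bar LGR^n$ is denoted by $\sigma$.
\item Alice applies an instrument $A^nT_A\to KM$ and sends its classical outcome $M$, free of charge.
\item Charlie applies a channel $MT_A'\bar L\to K'A^n\bar L$.
\end{itemize}
The final state $\omega$ must obey
\begin{equation}\label{eq:error}
\tfrac12\|\omega-\Phi_{KK'}\otimes\sigma\|_1\le\epsilon ,
\end{equation}
where $\Phi_{KK'}$ is maximally entangled. This is the merging criterion of \cite{HW15}, with the purifying systems $GR^n$ written out as in \cite{DHW19}.

Let $\bQ=(Q_1,\dots,Q_k)$. A tuple $(R_0,\bQ)$ is \emph{achievable} if some sequence of $(n,\epsilon_n)$ codes has $\epsilon_n\to0$ and
\[
\limsup_n\tfrac1n\log\tfrac{|T_A|}{|K|}\le R_0,\qquad \limsup_n\tfrac1n\log|L_j|\le Q_j .
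\]
As is customary for merging, $\log|T_A|$ and $\log|K|$ are $O(n)$. The dimensions $|T_j|$ are unrestricted. The rate region is the closure of the set of achievable tuples.

\begin{theorem}\label{thm:region}
For independent helpers, the rate region is the closed convex hull of the tuples satisfying
\begin{align}
R_0&\ge H(A|C_1\cdots C_k)_\phi,\\
Q_j&\ge\tfrac12I(AR;C_j)_\phi\qquad(1\le j\le k),
\end{align}
where $\phi$ is obtained from $\psi$ by some isometries $B_j\to C_jE_j$.
\end{theorem}

Let $R_0^*(\bQ)$ be the least $R_0$ with $(R_0,\bQ)$ in the rate region. Let $R_0^{\rm u}(\bQ)$ be the same quantity for \emph{unassisted} helpers, for whom $|T_j|=1$. To evaluate them, put
\[
a=\log|A|,\qquad r=\log|R|,\qquad g(s)=\min\{a,\,r-s\}.
\]
The function $g$ is concave, nonincreasing and $1$-Lipschitz.

Draw $x_j\sim p_j$ independently and set $\ell_j=-\log p_j(x_j)$. A \emph{selection rule} consists of a finite-valued time-sharing variable $T$, independent of the $x_j$, and functions $\theta_j$ with values in $[0,1]$. Given $(T,x_1,\dots,x_k)$, it produces independent bits $Z_j$ with means $\theta_j(x_j,T)$. Define
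\begin{equation}\label{eq:Gamma}
\Gamma(\bQ)=\inf\Big\{\bE\,g\Big(\sum_j(2Z_j-1)\ell_j\Big)\;:\;\bE[Z_j\ell_j]\le Q_j\text{ for all }j\Big\},
\end{equation}
where the infimum is over selection rules. For $k=1$, the variable $T$ can be averaged out and (\ref{eq:Gamma}) is a linear program in $|B|$ variables.

Finally, let $\cN_A(Y)=\tr_RVYV^\dagger$ and $\cN_R(Y)=\tr_AVYV^\dagger$. Put
\[
\nu_A=\max_{\|Y\|_2=1}\|\cN_A(Y)-(\tr Y)\pi_A\|_2,
\]
where $Y$ ranges over all operators on $X$, and define $\nu_R$ in the same way. Each is the largest singular value of an explicit matrix. Set
\begin{equation}
\kappa=\max\big\{1,\ \min\{|R|\nu_A^2,\ |A|\nu_R^2\}\big\}.
\end{equation}

\begin{theorem}\label{thm:explicit}
For independent helpers and every $\bQ\ge0$,
\begin{equation}\label{eq:sandwich}
\Gamma(\bQ)-\log\kappa-2k-4\ \le\ R_0^*(\bQ)\ \le\ R_0^{\rm u}(\bQ)\ \le\ \Gamma(\bQ)+3k+1 .
\end{equation}
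The last bound is obtained by time sharing among channels with $|C_j|=|B_j|+1$. In particular, for every source with one helper and every $Q\ge0$, there is a single channel with $|C|=|B|+1$ such that
\begin{equation}\label{eq:dim}
\tfrac12I(AR;C)\le H(C)\le Q,\qquad H(A|C)\le R_0^*(Q)+\log\kappa+10 .
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:random}
Let $V$ in (\ref{eq:source}) be a Haar-random isometry, and let $N=\max\{|A|,|R|\}$. With probability at least $1-2^{-N}$,
\[
\log\kappa\le17+2\big(\log(|B|/N)\big)_+ .
\]
Thus, if $|B|\le N$, the two ends of (\ref{eq:sandwich}) differ on this event by at most $5k+22$, simultaneously for all spectra $p_j$ and all $\bQ$.
\end{theorem}

For $k=1$ and $|B|\le N$, Theorem~\ref{thm:random} covers a Haar-random pure state on $ABR$, since $V$ is then Haar distributed conditionally on $\psi_B$.

We record one property of $\Gamma$ for later use. It is nonincreasing, and it is convex because of time sharing. Moreover, for $0\le\bQ'\le\bQ$,
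\begin{equation}\label{eq:lip}
\Gamma(\bQ')\le\Gamma(\bQ)+2\sum_j(Q_j-Q_j').
\end{equation}
Indeed, for each $j$ with $Q_j>0$, reset $Z_j$ to zero independently with probability $1-Q_j'/Q_j$. The new rule is feasible for $\bQ'$, and the argument of $g$ moves by at most $2\sum_j(Q_j-Q'_j)$ in expectation.

\subsection{Direct part}

\emph{The region of Theorem~\ref{thm:region}.} Fix the isometries and write $C=C_1\cdots C_k$ and $E=E_1\cdots E_k$. By (\ref{eq:source}), $I(AR;C_j)=I(X_j;C_j)$. Each helper applies his isometry to every copy and transfers $C_j^n$ by state splitting, at rate $\frac12I(X_j;C_j)$.

Charlie implements the splitting decoders by an isometry on $\bar L$. Since $\phi^{\otimes n}$ is pure, the global state is now close to $\phi^{\otimes n}$ in tensor product with a state of the remaining registers. Alice merges $A^n$ to Charlie at rate $H(A|C)_\phi$. Charlie then undoes his isometry, which gives (\ref{eq:error}) with vanishing error. Concatenating codes gives the convex hull.

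If splitting is replaced by Schumacher compression, the same argument shows that unassisted helpers achieve
\begin{equation}\label{eq:unassisted}
R_0=H(A|C)_\phi,\qquad Q_j=H(C_j)_\phi .
\end{equation}

\emph{The upper bound of Theorem~\ref{thm:explicit}.} We need an estimate of the entropy of entanglement in which each matrix entry may be charged to the cheaper of its row and its column.

\begin{lemma}\label{lem:lines}
Let $\sum_{u,v}\varphi_{uv}\ket u\ket v$ be a unit vector. Let $\gamma_u,\gamma_v'$ be real numbers with $\sum_u2^{-\gamma_u}\le1$ and $\sum_v2^{-\gamma'_v}\le1$. Then the entropy of either marginal is at most
\[
1+\sum_{u,v}|\varphi_{uv}|^2\min\{\gamma_u,\gamma'_v\}.
\]
\end{lemma}
\begin{IEEEproof}
Put the rows and columns of $(\varphi_{uv})$ in one list, ordered so that their labels $\gamma_u$ or $\gamma'_v$ form a sequence $c_1\le c_2\le\cdots$. Assign each entry to the first line containing it. Let $w_m$ be the total squared modulus assigned to line $m$. The sum in the statement then equals $\sum_mw_mc_m$.

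Let $\lambda_1\ge\lambda_2\ge\cdots$ be the squared singular values, padded with zeros. Setting all entries outside the first $m$ lines to zero leaves a matrix of rank at most $m$. By the Eckart--Young theorem, $\sum_{i>m}\lambda_i\le\sum_{i>m}w_i$ for every $m$. Summation by parts gives $\sum_i\lambda_ic_i\le\sum_iw_ic_i$. As $\sum_i2^{-c_i}\le2$, Gibbs' inequality gives $H(\lambda)\le1+\sum_i\lambda_ic_i$.
\end{IEEEproof}

Fix a selection rule and a value of $T$, which we suppress. Helper $j$ applies the \emph{filtered erasure}
\begin{equation}\label{eq:filter}
\ket{x}_{B_j}\mapsto\sqrt{\theta_j(x)}\,\ket{x}_{C_j}\ket{\bot}_{E_j}+\sqrt{1-\theta_j(x)}\,\ket{\bot}_{C_j}\ket{x}_{E_j},
\end{equation}
where $\ket\bot$ is one additional basis vector. The eigenvalues of $\phi_{C_j}$ are the numbers $p_j(x)\theta_j(x)$ together with $\Pr\{Z_j=0\}$. Hence
\begin{equation}\label{eq:HC}
\bE[Z_j\ell_j]\le H(C_j)\le\bE[Z_j\ell_j]+1 .
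\end{equation}
The first inequality uses $\theta_j\le1$. The second is Gibbs' inequality for the distribution that gives $p_j(x)/2$ to $x$ and $1/2$ to $\bot$.

We apply Lemma~\ref{lem:lines} to the cut $AC|RE$. A product basis vector of $AC$ gets the label $a+k$, plus $-\log p_j(x)$ for each $C_j$ that holds a symbol $x\ne\bot$. A basis vector of $RE$ is labelled in the same way, starting from $r+k$. Both sums in the hypothesis of the lemma equal one. Measuring $CE$ in these bases reproduces the law of $(x_j,Z_j)_j$. Therefore
\[
H(AC)\le k+1+\bE\min\Big\{a+\sum_jZ_j\ell_j,\ r+\sum_j(1-Z_j)\ell_j\Big\}.
\]
Subtracting $H(C)=\sum_jH(C_j)$ and using (\ref{eq:HC}), we obtain
\begin{equation}\label{eq:upper}
H(A|C)\le\bE\,g\Big(\sum_j(2Z_j-1)\ell_j\Big)+k+1 .
\end{equation}

Now take a rule that is feasible for $Q_j'=(Q_j-1)_+$. If $Q_j\le1$, then $Z_j\ell_j=0$ almost surely, so we may take $\theta_j=0$ and get $H(C_j)=0$. In all cases, the average of $H(C_j)$ over $T$ is at most $Q_j$. Time sharing in (\ref{eq:unassisted}), together with (\ref{eq:upper}) and (\ref{eq:lip}), gives
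\[
R_0^{\rm u}(\bQ)\le\Gamma(\bQ')+k+1\le\Gamma(\bQ)+3k+1 .
\]
For $k=1$, the infimum in (\ref{eq:Gamma}) is attained without time sharing. Hence (\ref{eq:dim}) will follow from the first inequality in (\ref{eq:sandwich}). The middle inequality in (\ref{eq:sandwich}) holds by definition.

\subsection{Converse part}

\emph{The region of Theorem~\ref{thm:region}.} We begin with the merging converse of \cite{HOW07}, arranged so that its error term does not involve the helpers' dimensions.

Put $F=GR^n$. Refine Alice's outcome to the index $m$ of a single Kraus operator. Let $q_m$ be its probability and $\omega^m$ the resulting pure state of $KFT_A'\bar L$. Define
\[
\alpha=\bigoplus_mq_m\,\omega^m_{KF},\qquad\beta=\bigoplus_mq_m\,\pi_K\otimes\sigma_F .
\]
Alice does not change the average state of $T_A'\bar L$ or of $F$. By concavity of the entropy,
\[
\log|T_A|+H(\bar L)_\sigma\ge\sum_mq_mH(KF)_{\omega^m}=\log|K|+H(F)_\sigma-D(\alpha\|\beta).
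\]
Since $\sigma$ is pure, this reads
\begin{equation}\label{eq:merge}
\log\tfrac{|T_A|}{|K|}\ge H(A^n|\bar L)_\sigma-D(\alpha\|\beta).
\end{equation}

The target in (\ref{eq:error}) is pure, so the decoded states for the various $m$ have average overlap at least $1-\epsilon$ with it. The decoder does not act on $KF$, and hence $\|\alpha-\beta\|_1\le2\sqrt\epsilon$. If $\lambda$ is the least nonzero eigenvalue of $\psi_A$, then
\[
\sigma_{A^nF}\le(|A|/\lambda)^n\,\psi_A^{\otimes n}\otimes\sigma_F .
\]
Applying Alice's Kraus operators gives $\alpha\le\Lambda\beta$, where $\Lambda=|K|(|A|/\lambda)^n$.

Let $W$ be the Nussbaum--Szko\l a variable of $(\alpha,\beta)$. Then $\bE W^{-1}=\tr\alpha^2\beta^{-1}\le\Lambda$. By the Powers--St\o rmer inequality,
\[
\bE(1-\sqrt W)^2\le\|\sqrt\alpha-\sqrt\beta\|_2^2\le2\sqrt\epsilon ,
\]
so $\delta=\Pr\{W<1/4\}\le8\sqrt\epsilon$. Jensen's inequality on the event $\{W<1/4\}$ now yields
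\[
D(\alpha\|\beta)\le2+\delta\log(\Lambda/\delta)\le3+8\sqrt\epsilon\log\Lambda .
\]
This is $o(n)$ along any admissible sequence of codes.

To single-letterise, let $i$ index the copies and put $U_{j,i}=(\bar L_j,X_{j,<i})$. The system $A_{<i}$ is the output of a channel on $X_{<i}$, so
\begin{equation}\label{eq:single1}
H(A^n|\bar L)=\sum_iH(A_i|\bar LA_{<i})\ge\sum_iH(A_i|U_{1,i}\cdots U_{k,i}).
\end{equation}
The system $T_j'$ is independent of $X_j^n$, and the copies are independent of each other. Hence
\begin{equation}\label{eq:single2}
2\log|L_j|\ge I(X_j^n;\bar L_j)=\sum_iI(X_{j,i};U_{j,i}).
\end{equation}
The system $U_{j,i}$ is the output of a channel on $B_{j,i}$ alone. This channel prepares $T_jT_j'$ and the other $n-1$ copies of $X_jB_j$, and then runs the encoder of helper $j$. By (\ref{eq:source}), these $k$ preparations are independent, so the product of the $k$ channels gives the correct joint state of $X_iU_{1,i}\cdots U_{k,i}$. Equations (\ref{eq:merge})--(\ref{eq:single2}) therefore place every achievable tuple in the stated closed convex hull. This proves Theorem~\ref{thm:region}.

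\emph{The lower bound of Theorem~\ref{thm:explicit}.} The first lemma replaces a noncommutative logarithm by a classical one, with a loss independent of the dimension.

\begin{lemma}\label{lem:log}
Let $W$ be the Nussbaum--Szko\l a variable of a state $\alpha$ and an operator $\beta\ge0$. Then
\[
\tr\alpha\,[\ln(\alpha+\beta)-\ln\alpha]\le\bE\ln(1+W)+2 .
\]
\end{lemma}
\begin{IEEEproof}
The left side equals
\[
\int_0^\infty\tr\alpha\,[(\alpha+t)^{-1}-(\alpha+\beta+t)^{-1}]\,dt .
\]
Let $\alpha^{(t)}$ be the part of $\alpha$ with eigenvalues at most $t$, and let $m(t)$ be the number of eigenvalues above $t$. We have
\[
(\beta+t)^{-1}-(\alpha^{(t)}+\beta+t)^{-1}\le(\beta+t)^{-1}\alpha^{(t)}(\beta+t)^{-1}.
\]
In addition, $(\alpha^{(t)}+\beta+t)^{-1}-(\alpha+\beta+t)^{-1}$ is positive semidefinite, with rank at most $m(t)$ and norm at most $1/t$. Using $\alpha\ge\alpha^{(t)}$ and $\|\alpha^{(t)}\|\le t$, we get
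\[
\tr\alpha(\alpha+\beta+t)^{-1}\ge\tr\alpha^{(t)}(\beta+t)^{-1}-t^{-2}\tr\big[(\alpha^{(t)})^2\big]-m(t).
\]
Each of the two subtracted terms integrates to $\tr\alpha=1$. The remaining terms give $\bE\ln(1+W)$, because
\[
\int_0^\infty\Big(\frac1{\alpha_i+t}-\frac{\mathbf 1\{t\ge\alpha_i\}}{\beta_l+t}\Big)dt=\ln\Big(1+\frac{\beta_l}{\alpha_i}\Big).
\]
\end{IEEEproof}

Let $\Psi_{XCE}$ be any pure state. Measure $C$ and $E$ in eigenbases of $\Psi_C$ and $\Psi_E$, and call the eigenvalues found $\xi_C$ and $\xi_E$. Define
\begin{equation}\label{eq:S}
S=\log(\xi_E/\xi_C),\qquad\text{so that}\qquad\bE S=H(C)-H(E)=I(X;C)-H(X).
\end{equation}

\begin{lemma}\label{lem:page}
For $C$ and $E$ of any dimensions, the state $V\ket\Psi$ satisfies
\[
H(A|C)\ge\bE\,g(S)-\log\kappa-4 .
\]
\end{lemma}
\begin{IEEEproof}
We claim that every $\tau_{XE}\ge0$ satisfies
\begin{equation}\label{eq:op}
V^\dagger\big(1_A\otimes(\cN_R\otimes\mathrm{id})(\tau_{XE})\big)V\le\frac{\tau_{XE}}{|A|}+\nu_A^2\,1_X\otimes\tau_E .
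\end{equation}
By linearity, it suffices to take $\tau=\proj w$. For a vector $\ket y$ of $XE$, put $Y=\tr_E\ket y\bra w$. Then $\|Y\|_2^2=\bra y1_X\otimes\tau_E\ket y$. The same identity for the cut $A|RE$ shows that the left side of (\ref{eq:op}) has expectation $\|\cN_A(Y)\|_2^2$ in $\ket y$. Splitting off the multiple of the identity, which is orthogonal to the rest, gives
\[
\|\cN_A(Y)\|_2^2\le|\tr Y|^2/|A|+\nu_A^2\|Y\|_2^2 .
\]
Since $|\tr Y|^2=\bra y\tau\ket y$, the claim follows.

Take $\tau=\Psi_{XE}$. For $P>0$, operator concavity gives $V^\dagger(\log P)V\le\log(V^\dagger PV)$. Singular $P$ are handled by adding $\eta1$ and letting $\eta\downarrow0$. Combining this with (\ref{eq:op}) and operator monotonicity of the logarithm, we obtain
\[
-H(RE)\le-a+\tr\tau\log\big(\tau+|A|\nu_A^2\,1_X\otimes\tau_E\big).
\]
By purity, $H(RE)=H(AC)$ and $H(XE)=H(C)$. The Schmidt decomposition across $C|XE$ shows that $2^S$ has the law of the Nussbaum--Szko\l a variable of $(\tau,1_X\otimes\tau_E)$. Lemma~\ref{lem:log} therefore gives
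\begin{equation}\label{eq:primal}
H(A|C)\ge-\bE\log\big(2^{-a}+\nu_A^22^S\big)-2\log e .
\end{equation}
Exchanging $(A,C)$ with $(R,E)$ changes the sign of $S$. Since $H(A|C)=H(R|E)-\bE S$, we also get
\begin{equation}\label{eq:dual}
H(A|C)\ge-\bE\log\big(\nu_R^2+2^{S-r}\big)-2\log e .
\end{equation}
Use (\ref{eq:primal}) if $|R|\nu_A^2\le|A|\nu_R^2$, and (\ref{eq:dual}) otherwise. In either case the argument of the logarithm is at most
\[
\kappa(2^{-a}+2^{S-r})\le2\kappa\,2^{-g(S)}.
\]
The lemma follows because $1+2\log e<4$.
\end{IEEEproof}

It remains to round an arbitrary helper strategy to a selection rule. Fix isometries $B_j\to C_jE_j$. Before $V$ is applied, the state is a product $\Psi=\bigotimes_j\Psi^j$ of pure states on $X_jC_jE_j$. Measure each $X_j$ in the basis $\{\ket x\}$, with outcome $x_j$, and define $S_j$ from $\Psi^j$ as in (\ref{eq:S}). The pairs $(x_j,S_j)$ are independent, and $S=\sum_jS_j$.

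If $\Pi$ is the support projector of $\Psi_{X_jE_j}$, then
\[
\bE\,2^{S_j-\ell_j}=\bra{\Psi^j}\Psi_{X_j}\otimes\Psi_{C_j}^{-1}\otimes\Psi_{E_j}\ket{\Psi^j}=\tr\Pi(\Psi_{X_j}\otimes\Psi_{E_j})\le1 .
\]
Exchanging $C_j$ and $E_j$ gives $\bE\,2^{-S_j-\ell_j}\le1$. As $t_+\le2^t$, it follows that
\begin{equation}\label{eq:tails}
\bE(S_j-\ell_j)_+\le1,\qquad\bE(-S_j-\ell_j)_+\le1 .
\end{equation}

Let $\bar S_j$ be the point of $[-\ell_j,\ell_j]$ nearest to $S_j$. Independently for each $j$, draw a bit $Z_j$ with
\[
\bE\big[(2Z_j-1)\ell_j\,\big|\,x_j,S_j\big]=\bar S_j .
\]
The pairs $(x_j,Z_j)$ are independent, so they come from a selection rule. By (\ref{eq:tails}) and then Jensen's inequality,
\begin{equation}\label{eq:round1}
\bE\,g(S)\ge\bE\,g\Big(\sum_j\bar S_j\Big)-k\ge\bE\,g\Big(\sum_j(2Z_j-1)\ell_j\Big)-k .
\end{equation}
By (\ref{eq:S}) and (\ref{eq:tails}), the cost of this rule satisfies
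\begin{equation}\label{eq:round2}
2\,\bE[Z_j\ell_j]=H(X_j)+\bE\bar S_j\le I(X_j;C_j)+1 .
\end{equation}

Suppose that $Q_j\ge\frac12I(AR;C_j)$ for all $j$. By (\ref{eq:round2}), the rule is feasible for the rates $Q_j+\frac12$. Equations (\ref{eq:round1}) and (\ref{eq:lip}) then give $\bE\,g(S)\ge\Gamma(\bQ)-2k$, and Lemma~\ref{lem:page} yields
\[
H(A|C)\ge\Gamma(\bQ)-\log\kappa-2k-4 .
\]
Since $\Gamma$ is convex and continuous, this bound extends to the closed convex hull in Theorem~\ref{thm:region}. This proves Theorem~\ref{thm:explicit}.

\subsection{Random sources}

We now prove Theorem~\ref{thm:random}. The definition of $\kappa$ is symmetric in $A$ and $R$, so assume $N=|A|$. Put
\[
d=|B|,\qquad N'=\max\{N,d\},\qquad p=2N'.
\]
For a random linear map $Y$, write $\|Y\|_{(p)}=(\bE\|Y\|^p)^{1/p}$, where $\|\cdot\|$ is the operator norm. Spaces of matrices carry the Hilbert--Schmidt norm.

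\emph{Comparison with Gaussian matrices.} Let $J:X\to AR$ have independent centred complex Gaussian entries of variance $1/(|A||R|)$. Denote its blocks by $J_i:X\to A$, for $1\le i\le|R|$. The map $\cN^J(Y)=\sum_iJ_iYJ_i^\dagger$ has mean $\cN^0(Y)=(\tr Y)\pi_A$.

In the polar decomposition $J=VP$, the isometry $V$ is Haar distributed and independent of $P$. The map $\cT(Y)=\bE[PYP]$ is unital, trace preserving and unitarily covariant. For $d\ge2$ it therefore acts on traceless matrices as a scalar $c$. Taking the trace of $\cT$ as a linear map gives
\[
1+c(d^2-1)=\bE(\tr P)^2 .
\]
We have $\bE\tr P^2=d$ and $\bE\tr P^4=d\big(1+d/(|A||R|)\big)\le2d$. H\"older's inequality gives $\bE\tr P\ge d/\sqrt2$, and hence $c\ge1/3$. Thus $\|\cT^{-1}\|\le3$, which also holds for $d=1$. Since
\[
\bE[\cN^J-\cN^0\,|\,V]=(\cN_A-\cN^0)\circ\cT,
\]
Jensen's inequality implies
\begin{equation}\label{eq:compare}
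(\bE\nu_A^p)^{1/p}\le3\,\|\cN^J-\cN^0\|_{(p)} .
\end{equation}

\emph{Decoupling.} Write $\Omega(J,J')=\sum_iJ_i\otimes\overline{J_i'}$, so that $\Omega(J,J)$ is the matrix of $\cN^J$. Let $J'$ be an independent copy of $J$. Then $J^\pm=(J\pm J')/\sqrt2$ are again independent copies of $J$, and
\[
\Omega(J,J)-\Omega(J',J')=\Omega(J^+,J^-)+\Omega(J^-,J^+).
\]
Another use of Jensen's inequality gives
\begin{equation}\label{eq:decouple}
\|\cN^J-\cN^0\|_{(p)}\le2\,\|\Omega(J,J')\|_{(p)} .
\end{equation}

\emph{Moments.} For a word $\mathbf i=(i_1,\dots,i_p)$, let
\[
w_{\mathbf i}=\bE\tr J_{i_1}^\dagger J_{i_2}\cdots J_{i_{p-1}}^\dagger J_{i_p}.
\]
Wick's formula shows that $w_{\mathbf i}\ge0$. H\"older's inequality shows that $w_{\mathbf i}\le\mu$, where $\mu=\bE\tr|J_1|^p$. Since $\sum_iJ_i$ has the law of $\sqrt{|R|}\,J_1$,
\begin{equation}\label{eq:moment}
\bE\tr|\Omega(J,J')|^p=\sum_{\mathbf i}w_{\mathbf i}^2\le\mu\sum_{\mathbf i}w_{\mathbf i}=|R|^{p/2}\mu^2 .
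\end{equation}

The norm of a real standard Gaussian $N\times d$ matrix exceeds $\sqrt N+\sqrt d+t$ with probability at most $e^{-t^2/2}$ \cite[Theorem II.13]{DS01}. Its $\|\cdot\|_{(p)}$ norm is therefore at most $2\sqrt{N'}+\sqrt p$. Treating real and imaginary parts separately, we find
\[
\|J_1\|_{(p)}\le5\sqrt{N'/(N|R|)} .
\]
We also have $\mu\le d\,\|J_1\|_{(p)}^p$ and $d^{2/p}\le d^{1/d}<1.45$. Equations (\ref{eq:compare})--(\ref{eq:moment}) now give
\[
(\bE\nu_A^p)^{1/p}\le\frac{218\,N'}{N\sqrt{|R|}} .
\]
By Markov's inequality,
\[
|R|\nu_A^2\le2\cdot218^2\,(N'/N)^2<2^{17}(N'/N)^2
\]
except with probability at most $2^{-p/2}\le2^{-N}$. This proves Theorem~\ref{thm:random}.

\section{Discussion}

The formula (\ref{eq:Gamma}) is simplest for one helper with a maximally mixed state. With $b=\log|B|>0$ and $|a-r|\le b$, it becomes
\[
\Gamma(Q)=a-(a+b-r)\min\{1,Q/b\}.
\]
When $\kappa$ is bounded, the helper therefore loses only a constant by forwarding a fraction of his systems intact and discarding the others. For example, a random source of this kind with $|A|=|B|=|R|=d$ has $R_0^*(Q)=(\log d-Q)_++O(1)$ with high probability. At $Q=\frac12\log d$, the elementary bound $R_0\ge H(A)-2Q$ falls short of this value by $\frac12\log d-O(1)$.

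Theorem~\ref{thm:explicit} also limits the value of the helpers' entanglement. Its converse allows any amount, while its direct part uses none. The same estimate (\ref{eq:sandwich}) therefore holds for every intermediate entanglement budget.

Three questions remain. The first is whether, for every source and every prescribed error, a sufficient dimension of $C$ can be computed. Our argument does not reduce the error below $\log\kappa+O(1)$. The second is whether (\ref{eq:Gamma}) remains accurate for random sources when $|B|$ is much larger than both $|A|$ and $|R|$. The third concerns correlated helpers, for whom the systems $U_{j,i}$ can no longer be generated separately. That problem is open in general even for classical sources.

\end{document}
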